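\documentclass[a4paper,10pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ac}{\mathbf{u}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Orbital Stabilization of (Underactuated) Mechanical Systems
Through the Choice of Projection Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

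\begin{abstract}
Controllers based on excessive transverse coordinates add a transverse feedback to the nominal input, both evaluated at a phase supplied by a projection operator. We ask how much of the stabilization can be left to this operator when the transverse gain is zero or constant. We give a necessary and sufficient condition for local exponential orbital stabilization, under which a suitable operator is obtained from a periodic Riccati equation. Zero gain suffices for every exponentially stabilizable single-input motion whose nominal input is constant on no interval. With any number of inputs, it suffices for an open and dense subset of the transversally controllable motions. Almost every constant gain suffices for an exponentially stabilizable motion having no arc in a hyperplane. Lastly, for analytic systems with at least two degrees of freedom and analytic motions along regular simple closed paths, we determine exactly when operators depending only on the configuration can assign every linearized Poincar\'e map allowed by Liouville's formula. The results are applied to the cart-pendulum system.
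\end{abstract}

\begin{keywords}
Underactuated mechanical systems, orbital stabilization, projection operators, transverse linearization.
\end{keywords}

\section{Introduction}
We study the orbital stabilization of periodic motions of mechanical systems of the form
\begin{equation}\label{eq:EL}
M(\q)\ddot\q+C(\q,\dot\q)\dot\q+F(\q)\dot\q+G(\q)=B\ac .
\end{equation}
Here $\q$ consists of $n$ generalized coordinates, some of which may be angles, and $\ac\in\R^m$ is the input. The inertia matrix $M$ is symmetric and positive definite. The matrix $C$ is formed from its Christoffel symbols, so that $C(\q,X)Y=C(\q,Y)X$ and $\dot M=C+C\tp$. The matrix $F$ describes damping, the positional forces $G$ need not have a potential, and $B$ is constant of rank $m\le n$. All functions are smooth ($\mathcal C^\infty$) unless otherwise stated.

Let $\x=(\q,\dot\q)$, and let $(\x_*,\ac_*)$ be a periodic solution. S\ae tre, Shiriaev, Pchelkin and Chemori \cite{source} stabilize its orbit with the help of a \emph{projection operator} $P$, which assigns a phase to each nearby state, and the \emph{excessive transverse coordinates} $\x_\perp=\x-\x_*(P(\x))$. The simplest form of their controller is
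\begin{equation}\label{eq:law}
\ac=\ac_*(P(\x))+K\x_\perp .
\end{equation}
The operator is fixed first, and a phase-dependent gain $K$ is then found from a projected Riccati equation. They remark that a constant gain, which is known to work under full actuation \cite{pchelkin}, will generally not do for underactuated systems.

The first term in \eqref{eq:law} is, however, already a state feedback, and $P$ is far from unique. This raises the question of the present paper: \emph{can the projection operator itself stabilize the orbit, with $K$ constant or even zero?} For $K=0$ the controller only decides which point of the nominal input to apply. It therefore respects every constraint on the input values that the nominal motion respects, even when there is no margin.

The closest earlier work is that of Hauser and Hindman \cite{hauser}. For feedback linearizable systems, they turn a stable tracking controller into an orbitally stabilizing one by projecting in the metric of its Lyapunov function; see \cite{alhiddabi} for an extension. There the operator preserves a stability which the gain has already provided. That the required gain depends on the operator is illustrated in \cite[Example~12]{ptp}. Time scaling has been used as an additional input for walking robots \cite{chevallereau}, and parameterized families of orbital controllers have been tuned numerically \cite{hamed}. In the analysis of autonomous systems, Manchester and Slotine \cite{manchester} interpret a reparameterization of time as an input acting along the flow. We make use of both this interpretation and the weighted projection of \cite{hauser}. To our knowledge, it has not previously been determined what can be achieved by the operator alone.

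Our contributions, all of which concern local exponential stability, are the following:
\begin{itemize}
\item A necessary and sufficient condition for a stabilizing operator to exist for a given constant gain, together with a construction (Theorem~\ref{th:crit});
\item A proof that $K=0$ loses nothing in achievable decay rate if $m=1$ and $\ac_*$ is constant on no interval, and that for any $m$ it allows arbitrarily fast decay along generic transversally controllable motions (Theorem~\ref{th:zero});
\item A proof that almost every constant gain loses nothing if $m=1$ or if no arc of the orbit lies in a hyperplane (Theorem~\ref{th:const}), with an example showing that this hypothesis cannot be omitted;
\item For analytic data, $n\ge2$ and a regular simple closed path, a necessary and sufficient condition for operators $P(\q)$ to assign the entire linearized Poincar\'e map apart from its determinant (Theorem~\ref{th:conf}). When it holds for $K=0$, the law $\ac=\ac_*(P(\q))$ attains the best decay rate of any static position feedback.
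\end{itemize}

The paper is organized as follows. Sec.~\ref{sec:lin} shows how the operator enters the transverse linearization, and Sec.~\ref{sec:crit} contains the criterion. Zero and constant gains are treated in Sec.~\ref{sec:gain}, and configuration-dependent operators in Sec.~\ref{sec:conf}. The cart-pendulum system is considered in Sec.~\ref{sec:ex}. The longer proofs are collected in the Appendix.

\section{The Projection Operator in the Transverse Linearization}\label{sec:lin}
Write \eqref{eq:EL} as $\dot\x=\mathbf f(\x)+\mathbf g(\x)\ac$. By a \emph{motion} we mean a smooth $T$-periodic solution $(\x_*,\ac_*)$ for which $\x_*$ is an embedding of $\mathcal S=\R/T\mathbb Z$. A \emph{projection operator} is a smooth map $P$ from a neighbourhood of the orbit to $\mathcal S$ such that $P(\x_*(s))=s$. Using time as the parameter is no restriction, since any other regular parameterization yields the same controllers \eqref{eq:law}.

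Consider a $\mathcal C^1$ state feedback which equals $\ac_*$ along the motion. Its monodromy matrix induces a map $\Psi$ on
\[
\mathcal E:=\R^{2n}/\spn\dot\x_*(0),
\]
the linearized Poincar\'e map. If $\varrho$ is the spectral radius of $\Psi$, we call $-T^{-1}\log\varrho$ the \emph{decay rate}. The orbit is locally exponentially stable if, and only if, this rate is positive \cite{chung}. The motion is called \emph{stabilizable} if some such feedback has a positive decay rate.

From now on $K=[K_q,K_v]\in\R^{m\times 2n}$ is constant. Let $A(t)$ be the Jacobian of $\mathbf f+\mathbf g\ac_*(t)$ with respect to $\x$ at $\x_*(t)$, and define
\[
\xi:=\dot\x_*,\qquad B_s:=\mathbf g(\x_*),\qquad A_K:=A+B_sK,\qquad
D_K:=\tfrac{d}{dt}-A_K,\qquad r_K:=\dot\ac_*-K\xi .
\]
Differentiating the equations of motion gives
\begin{equation}\label{eq:key}
D_K\xi=B_sr_K .
\end{equation}
The Jacobian $p(t)$ of $P$ at $\x_*(t)$ is a row vector satisfying $p\xi\equiv1$. The variational system under \eqref{eq:law} is (cf.\ \cite[Eq.~(20)]{ptp})
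\begin{equation}\label{eq:var}
D_K\,\delta\x=B_sr_K\,p\,\delta\x .
\end{equation}
The variation of $\x_\perp$ is $z=\delta\x-\xi p\,\delta\x$, and \eqref{eq:key}--\eqref{eq:var} give $D_Kz=-\xi\frac{d}{dt}(p\,\delta\x)$. Thus the transverse linearization reads
\begin{equation}\label{eq:tvl}
\dot z=A_Kz+\xi\nu,\qquad pz=0 .
\end{equation}
As $p\xi=1$, the constraint determines the scalar $\nu$. Hence \eqref{eq:tvl} has exactly one solution for each $z(0)\in\ker p(0)\cong\mathcal E$, and its period map is $\Psi$. Choosing $P$ thus amounts to choosing a sliding surface for the single-input pair $(A_K,\xi)$.

A \emph{$K$-adjoint solution} is a complex row vector function with $\dot\lambda=-\lambda A_K$. It satisfies $\frac{d}{dt}(\lambda z)=\lambda D_Kz$ for every function $z$. Introduce the spaces
\[
\Lc_K:=\{\text{$K$-adjoint solutions with }\lambda\xi\equiv0\},\qquad
\Lc_*:=\{\lambda\in\Lc_K:\ \lambda B_s\equiv0\},
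\]
of which the second does not depend on $K$. By \eqref{eq:key},
\begin{equation}\label{eq:ann}
\lambda B_sr_K\equiv0\qquad\text{for all }\lambda\in\Lc_K .
\end{equation}
The shift $\lambda\mapsto\lambda(\cdot-T)$ acts on both spaces. For either space $\Lc$, let $\kappa(\Lc)$ be the least value of $-T^{-1}\log|\mu|$ over the eigenvalues $\mu$ of the shift, with $\kappa(\{0\})=+\infty$.

\begin{lemma}\label{lem:bound}
No feedback has a decay rate above $\kappa(\Lc_*)$, and no feedback of the form \eqref{eq:law} has a decay rate above $\kappa(\Lc_K)$. \QEDopen
\end{lemma}

Indeed, if $\lambda\in\Lc_*$, then $\lambda\,\delta\x$ is constant along the variational system of any feedback. If $\lambda\in\Lc_K$, then $\lambda z$ is constant along \eqref{eq:tvl}. In either case an eigenvector of the shift gives a nonzero functional $\lambda(0)$ on $\mathcal E$ with $\lambda(0)\Psi=\mu\lambda(0)$.

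\section{Stabilization by the Projection Operator}\label{sec:crit}
The second bound in Lemma~\ref{lem:bound} turns out to be the only obstruction.

\begin{theorem}\label{th:crit}
For any motion, any constant $K$ and any $\kappa\ge0$, the following are equivalent:
\begin{itemize}
\item[(i)] for some projection operator, \eqref{eq:law} has a decay rate greater than $\kappa$;
\item[(ii)] $\kappa<\kappa(\Lc_K)$;
\item[(iii)] there is a symmetric, positive definite, $T$-periodic solution of
\begin{equation}\label{eq:ric}
\dot R+A_K\tp R+RA_K+2\kappa R+\Id-R\xi\xi\tp R=0 .
\end{equation}
\end{itemize}
If they hold, then in (i) one may take
\begin{equation}\label{eq:P}
P(\x)=\argmin_{s\in\mathcal S}\ (\x-\x_*(s))\tp R(s)(\x-\x_*(s)).
\end{equation}
\QEDopen
\end{theorem}

Theorem~\ref{th:crit} is proved in Appendix A.

\begin{remark}
The operator \eqref{eq:P} belongs to the family suggested in \cite[Sec.~V]{source}, where the weight is left free. Equation \eqref{eq:ric} is an ordinary periodic Riccati equation, which involves neither a projection matrix nor the Hessian of $P$. The system $\dot z=A_Kz$ may be unstable. \QEDopen
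\end{remark}

We call a gain $K$ \emph{adequate} if $\Lc_K=\Lc_*$. By Lemma~\ref{lem:bound} and Theorem~\ref{th:crit}, an adequate gain loses nothing: if any $\mathcal C^1$ feedback has a decay rate greater than $\kappa\ge0$, then so does \eqref{eq:law} with the operator \eqref{eq:P}. It remains to find out which gains are adequate.

\section{Zero and Constant Gains}\label{sec:gain}
Zero gain is not always adequate. If the point mass $\ddot\q=\ac\in\R^3$ follows a planar curve, then $\ac_*$ is parallel to the plane, and no operator affects the normal coordinate. Such cases are, however, exceptional.

Call a motion \emph{transversally controllable} if no nonzero $0$-adjoint solution annihilates both $\xi$ and $B_s$ on an interval of length $T$. This says that the linearization is controllable modulo $\xi$ over every period. For analytic data it is equivalent to $\Lc_*=\{0\}$. We compare two motions through their periods and, after rescaling time to unit period, in the $\mathcal C^\infty$ topology.

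\begin{theorem}[Zero gain]\label{th:zero}
For every system \eqref{eq:EL}, the following holds.
\begin{itemize}
\item[(a)] If $m=1$ and $\ac_*$ is constant on no interval, then $K=0$ is adequate.
\item[(b)] For any $m$, the motions with $\Lc_0=\{0\}$ are open and dense among the transversally controllable motions. Along each of them, $\ac=\ac_*(P(\x))$ can be given an arbitrarily large decay rate. \QEDopen
\end{itemize}
\end{theorem}

The proof can be found in Appendix B. Note that in (b) only the motion is perturbed, while the system is arbitrary. If the motion must be kept, one can perturb the gain instead.

\begin{theorem}[Constant gain]\label{th:const}
Suppose that $m=1$, or that no arc of the orbit lies in an affine hyperplane of the state space. Then Lebesgue-almost every $K\in\R^{m\times2n}$ is adequate. In particular, if the motion is stabilizable, then it is stabilized by \eqref{eq:law} with an arbitrarily small constant gain and a suitable operator. \QEDopen
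\end{theorem}

The proof can be found in Appendix C. Under this hypothesis, the need for a phase-dependent gain thus comes from fixing the operator in advance.

\begin{remark}\label{rem:counter}
The hypothesis cannot be omitted. With an angle $\theta$ and $y_1,y_2,\ac\in\mathbb C=\R^2$, consider
\[
\ddot\theta+\dot\theta=1,\qquad \ddot y_1=y_2,\qquad \ddot y_2=\ac .
\]
The motion $\theta=t$, $y_1=y_2=\ac=0$ is stabilizable by linear feedback. Put $w=e^{i\theta}(y_1+y_2)$. In the coordinates $\q=(\theta,y_2,w)$ the system has the form \eqref{eq:EL}, with $B$ constant because $y_2$ is retained as a coordinate, and with nonpotential $G$. On the invariant set $\dot\theta=1$, the function
\[
h=\big(\dot y_1,\ e^{i\theta}(\dot y_1-iy_1),\ y_2,\ w\big)
\quad\text{satisfies}\quad \dot h=(y_2,w,\dot y_2,\dot w).
\]
There \eqref{eq:law} becomes $\ac=k_0(\theta-P(\x))+K'\dot h$, where $k_0\in\R^2$ and $K'\in\R^{2\times8}$ are blocks of $K$. Take $e\neq0$ orthogonal to $k_0$. Then $e\tp(\dot y_2-K'h)$ is conserved. It vanishes on the orbit, but not at all nearby points of the invariant set. Hence no constant gain and no operator make this orbit asymptotically stable. \QEDopen
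\end{remark}

\section{Operators Depending Only on the Configuration}\label{sec:conf}
The operators in \cite{pchelkin} depend only on $\q$, whereas \cite{source} admits the velocities as well. We now determine what the restriction costs. Assume that $\q_*$ is an embedding of $\mathcal S$, that is, the path is regular and simple. This is precisely when a \emph{configuration operator} $P=P(\q)$ exists. Along the motion, define
\[
F_K:=F-BK_v,\qquad
\sigma_K:=\int_0^T\tr(M^{-1}F_K)\,dt,\qquad
\mathbf a_K:=2(M\ddot\q_*+C\dot\q_*)+F_K\dot\q_* .
\]
The linearization has the block form
\begin{equation}\label{eq:block}
A_K=\begin{bmatrix}0&\Id\\ \ast&-M^{-1}(2C+F_K)\end{bmatrix},\qquad
B_s=\begin{bmatrix}0\\ M^{-1}B\end{bmatrix}.
\end{equation}
For a configuration operator $pB_s=0$. Since $2\tr(M^{-1}C)=\frac{d}{dt}\log\det M$, Liouville's formula applied to \eqref{eq:var} gives
\begin{equation}\label{eq:det}
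\det\Psi=e^{-\sigma_K}.
\end{equation}
The next statement tells when nothing else is fixed.

\begin{theorem}\label{th:conf}
Let $n\ge2$, let the system and the motion be real analytic, and let $\q_*$ be an embedding. Then every linear map of $\mathcal E$ satisfying \eqref{eq:det} is the linearized Poincar\'e map of \eqref{eq:law} for some smooth configuration operator if, and only if,
\begin{itemize}
\item[(H1)] $\Lc_K=\{0\}$, and
\item[(H2)] $\mathbf a_K$ and $M\dot\q_*$ are linearly independent at some time.
\end{itemize}
In that case, it is enough to modify a given configuration operator over an arbitrarily short, prescribed arc. The largest decay rate attained by configuration operators is then
\begin{equation}\label{eq:rate}
\frac{\sigma_K}{(2n-1)T}.
\end{equation}
\QEDopen
\end{theorem}

The proof occupies Appendices D and E.

\begin{remark}
The computation leading to \eqref{eq:det} gives $\det\Psi=e^{-\sigma_0}$ for every $\mathcal C^1$ position feedback $\ac=k(\q)$. So if the theorem applies with $K=0$, then $\ac=\ac_*(P(\q))$ achieves the best decay rate of all such feedbacks. It can stabilize the orbit exactly when $\sigma_0>0$. Arbitrarily weak viscous friction in one joint is then enough, however unstable the motion is in open loop. When $F_K=0$, condition (H2) says that the path is not a geodesic of the kinetic energy metric. \QEDopen
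\end{remark}

Combining Theorems~\ref{th:const} and~\ref{th:conf}, we obtain an underactuated counterpart of the constant-gain result in \cite{pchelkin}.

\begin{corollary}\label{cor}
Let $n\ge2$, let the system and the motion be analytic, and let $\q_*$ be an embedding. Suppose that the motion is transversally controllable and satisfies the hypothesis of Theorem~\ref{th:const}. Then (H1) and (H2) hold for almost every $K$. Any given decay rate can be exceeded by \eqref{eq:law} with a constant gain and a configuration operator. \QEDopen
\end{corollary}

The corollary is proved at the end of Appendix D.

\section{Example: The Cart-Pendulum System}\label{sec:ex}
We take the model of \cite{source} and allow for viscous friction $\phi\ge0$ on the cart:
\begin{subequations}
\begin{align}
2\ddot x+\cos(\theta)\ddot\theta-\sin(\theta)\dot\theta^2+\phi\dot x&=u,\label{eq:cp1}\\
\ddot\theta+\cos(\theta)\ddot x-g\sin(\theta)&=0.\label{eq:cp2}
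\end{align}
\end{subequations}
Here $g>0$, and $\theta=0$ is the upright position. Suppose that $\Lc_*\neq\{0\}$ for some motion, and let $\lambda\in\Lc_*$ be an eigenvector of the shift. Since $\lambda B_s=0$, the velocity part of $\lambda$ is $[0,\psi]M$ for a scalar function $\psi\not\equiv0$. This function solves the adjoint of the linearization of \eqref{eq:cp2}:
\begin{equation}\label{eq:psi}
\tfrac{d^2}{dt^2}(\psi\cos\theta)=0,\qquad \ddot\psi=(\ddot x\sin\theta+g\cos\theta)\psi .
\end{equation}
An affine function which the shift merely rescales is constant. Hence $\psi\cos\theta$ is constant.

\emph{Upright oscillations.} Let $\phi=0$, and consider any analytic motion with $|\theta|<\pi/2$. This includes the oscillation stabilized in \cite{source}. We may take $\psi=1/\cos\theta$, whereupon \eqref{eq:psi} and \eqref{eq:cp2} give
\[
2\tan(\theta)\ddot\theta+(1+2\tan^2\theta)\dot\theta^2=g/\cos\theta .
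\]
At a maximum of $|\theta|$ the left-hand side is nonpositive, which is a contradiction. Thus $\Lc_*=\{0\}$.

By \eqref{eq:cp1}, $u_*$ has zero mean. If it were constant, we would therefore have
\[
(2-\cos^2\theta)\ddot\theta+\sin(\theta)\cos(\theta)\dot\theta^2=2g\sin\theta .
\]
Evaluating at a maximum of $|\theta|$ forces $\theta\equiv0$, and the solution would be an equilibrium. Being analytic, $u_*$ is thus constant on no interval. By Theorems~\ref{th:crit} and~\ref{th:zero}(a), \emph{every analytic upright oscillation is stabilized by $u=u_*(P(\x))$}, with $P$ given by \eqref{eq:ric}--\eqref{eq:P}, at a rate greater than any chosen $\kappa$.

\emph{Rotations.} Now let $\phi>0$, and let the pendulum rotate while the cart is held still:
\[
x\equiv0,\qquad \ddot\theta=g\sin\theta,\qquad \dot\theta>0,\qquad u_*=\tfrac{d^2}{dt^2}\sin\theta .
\]
As $\cos\theta$ has zeros, all of them isolated, constancy of $\psi\cos\theta$ forces $\psi\equiv0$. So $\Lc_*=\{0\}$, and Theorem~\ref{th:zero}(a) gives (H1) for $K=0$. Condition (H2) holds because $\det[\mathbf a_0,M\dot\q_*]=-2\dot\theta^3\sin\theta$. By Theorem~\ref{th:conf}, a controller $u=u_*(P(x,\theta))$, which measures no velocities, stabilizes the rotation at the rate
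\[
\frac1{3T}\int_0^T\frac{\phi\,dt}{2-\cos^2\theta}\ \ge\ \frac{\phi}{6},
\]
and no $\mathcal C^1$ static position feedback does better.

\section{Concluding Remarks and Future Work}
We have characterized when the projection operator can take over the role of the transverse feedback, and shown that under the hypotheses of Theorems~\ref{th:zero} and~\ref{th:const} nothing is lost in decay rate. In the setting of Theorem~\ref{th:conf}, with (H1) and (H2), restricting the operator to the configuration fixes a single number, the determinant of the linearized Poincar\'e map.

All of these results are local. The level sets of a stabilizing operator may be strongly inclined to the orbit, and we give no lower bound on its domain or on the region of attraction. Moreover, Theorem~\ref{th:conf}, unlike Theorem~\ref{th:crit}, is an existence statement. Finding the best decay rate under a bound on the inclination is a natural next problem.

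\section*{APPENDIX}
\section*{Appendix A. Proof of Theorem~\ref{th:crit}}
By Lemma~\ref{lem:bound}, (i) implies (ii).

We use two standard facts about periodic systems \cite{bittanti}. First, a pair $(\mathcal A,\mathcal B)$ is stabilizable if, and only if, there is no nonzero solution of $\dot\lambda=-\lambda\mathcal A$ with $\lambda\mathcal B\equiv0$ and $\lambda(\cdot-T)=\mu\lambda$, $|\mu|\ge1$. Second, for a stabilizable pair, the Riccati equation with identity weights has a positive definite periodic solution. Replacing $A_K$ by $A_K+\kappa\Id$ multiplies each $\mu$ by $e^{\kappa T}$. Thus (ii) says that $(A_K+\kappa\Id,\xi)$ is stabilizable, and (iii) follows.

Assume (iii), and let $\mathcal J(\x,s)$ be the function minimized in \eqref{eq:P}. At $\x=\x_*(s)$,
\[
\partial_s\mathcal J=0,\qquad \partial_s^2\mathcal J=2\xi\tp R\xi>0,\qquad \partial_\x\partial_s\mathcal J=-2\xi\tp R .
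\]
The orbit is compact and embedded. By the implicit function theorem, the minimizer is therefore unique and smooth near it, with $p=\xi\tp R/(\xi\tp R\xi)$. Solutions of \eqref{eq:tvl} then satisfy $\xi\tp Rz=0$. For $V=z\tp Rz$, equation \eqref{eq:ric} gives
\[
\dot V=z\tp(\dot R+A_K\tp R+RA_K)z+2\nu\,\xi\tp Rz=-2\kappa V-\|z\|^2 ,
\]
which proves (i). \QED

\section*{Appendix B. Proof of Theorem~\ref{th:zero}}
(a) The scalar $r_0=\dot\ac_*$ is nonzero on a dense set. So \eqref{eq:ann} gives $\lambda B_s\equiv0$ for all $\lambda\in\Lc_0$.

(b) The argument uses generic jets of the input, in the spirit of \cite{sontag}. Let $\Phi$ be the fundamental matrix of $A$ with $\Phi(0)=\Id$, and put
\[
\Wc:=\spn\{\Phi(t)^{-1}\xi(t):t\in\R\}.
\]
Then $\Lc_0=\{0\}$ exactly when $\Wc=\R^{2n}$. The dimension of $\Wc$ is lower semicontinuous in the motion, which proves openness.

Transversal controllability is also an open property, since it expresses the positivity of a compact family of Gramians. In a given nonempty open set of transversally controllable motions, choose one maximizing $\dim\Wc$. Near this motion $\Wc$ has constant dimension and varies continuously. Suppose that $\Wc\ne\R^{2n}$. By transversal controllability, the range of $\Phi(t)^{-1}B_s(t)$ is not contained in $\Wc$ for some $t$, and we shift the time origin to that point. Then
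\begin{equation}\label{eq:contra}
\operatorname{range}B_s(0)\not\subset\Wc\quad\text{for all nearby motions.}
\end{equation}
We shall construct nearby motions for which this is false.

Fix $\x_0=\x_*(0)$. For the solution from $\x_0$ with an arbitrary smooth input $\ac$, let $v_j=(D_0^j\xi)(0)$. This is the $j$th derivative of $\Phi^{-1}\xi$ at zero, so $v_j\in\Wc$ whenever the solution is a motion. By induction,
\[
v_j=\mathbf g(\x_0)\ac^{(j)}(0)+\text{a polynomial in }\ac(0),\dots,\ac^{(j-1)}(0).
\]
Let $d\ge1$ be the largest number such that $v_0,\dots,v_{d-1}$ are independent for some input. They are then independent for a dense set of $(d-1)$-jets of $\ac$ at zero. For such a jet, $v_d$ lies in their span whatever the value of $\ac^{(d)}(0)$. Hence this span contains the range of $\mathbf g(\x_0)$.

It remains to show that every jet close to that of $\ac_*$ belongs to a nearby motion through $\x_0$. Set
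\[
U=\ac_*+\sum_i\alpha_i\varphi_i+\sum_j\beta_j\psi_j ,
\]
with finitely many $T$-periodic functions $\varphi_i,\psi_j$. The $(d-1)$-jets of the $\varphi_i$ at zero are to form a basis. The $\psi_j$ are to vanish near zero and to generate the reachable space of $(A,B_s)$ over $(0,T)$. Let $\chi$ be smooth, equal to $0$ for $t\le T/3$ and to $1$ for $t\ge2T/3$. For $T'$ near $T$, put
\[
\ac(t)=U\big(t-(T'-T)\chi(t)\big),\qquad 0\le t\le T'.
\]
This input has a smooth $T'$-periodic extension, and its jet at zero depends only on $\alpha$. At the nominal values, the derivatives of $\x(T')$ with respect to $\beta$ span the reachable space. Modulo that space, the derivative with respect to $T'$ is $\xi(T)$. These derivatives span $\R^{2n}$. Indeed, by \eqref{eq:key}, an adjoint solution annihilating $\xi(T)$, and $B_s$ on $[0,T]$, annihilates $\xi$ on $[0,T]$, and is therefore zero.

For all small $\alpha$, the implicit function theorem now gives $(\beta,T')$ close to $(0,T)$ with $\x(T')=\x_0$. Choosing the jet in the dense set above contradicts \eqref{eq:contra}. This proves density. The last claim follows from Theorem~\ref{th:crit}. \QED

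\section*{Appendix C. Proof of Theorem~\ref{th:const}}
It suffices to find a dense set of times $t_0$ with the following property: for almost every $K$, each $\lambda\in\Lc_K$ satisfies $\lambda(t_0)B_s(t_0)=0$. The theorem then follows by taking countably many such times and using continuity.

If $m=1$, every time has this property by \eqref{eq:ann}, because $r_K(t_0)=0$ only on a hyperplane of gains. For general $m$ we need a reduction to one input, akin to Heymann's lemma \cite{heymann}, but for a time-varying system and a constant gain.

Let $\Vc_0=\{0\}$, and let $\Vc_j(t)$ be the span of the columns of $B_s,D_0B_s,\dots,D_0^{j-1}B_s$. Consider a time near which $\Vc_1,\dots,\Vc_{2n+1}$ have constant dimensions, and at which
\begin{equation}\label{eq:wr}
\det[\xi,\dot\xi,\dots,\xi^{(2n-1)}]\neq0 .
\end{equation}
Such times are dense. For if the determinant vanished on an interval, then on a subinterval some $\xi^{(j)}$, $j<2n$, would be a smooth combination of independent lower derivatives. Their span would be constant, and an arc would lie in a hyperplane. We take the chosen time to be $t_0=0$.

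Near zero, $D_K$ maps sections of $\Vc_j$ to sections of $\Vc_{j+1}$, and $D_K^jB_s=D_0^jB_s$ modulo $\Vc_j$. Also $\Vc_{2n+1}=\Vc_{2n}$. Define
\[
\mathcal U_j:=\{a\in\R^m:\ (D_0^jB_s)(0)a\in\Vc_j(0)\}.
\]
As the ranks are constant, each $a\in\mathcal U_j$ extends to a smooth $a(t)$ with $(D_0^jB_s)a\in\Vc_j$. Applying $D_0$ shows that $\mathcal U_j\subset\mathcal U_{j+1}$. After a change of basis in $\R^m$, there are thus integers $k_i\ge1$ with $\mathcal U_j=\spn\{e_i:k_i\le j\}$. The vectors $(D_0^jB_s)(0)e_i$, $0\le j<k_i$, form a basis of $\Vc_{2n}(0)$, whose dimension is $d=\sum_ik_i\le2n$. Choose row vectors $\eta_{ij}$ dual to them.

Let $y^K_{ij}=\lambda B_s$, where $\lambda$ is the $K$-adjoint solution with $\lambda(0)=\eta_{ij}$. The $l$th derivative of $y^K_{ij}$ is $\lambda D_K^lB_s$, so
\begin{equation}\label{eq:y}
y_{ij}^K(t)=\frac{t^j}{j!}\,e_i\tp+O(t^{j+1}).
\end{equation}
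Let $\Delta(K)$ be the Wronskian at zero of the $d$ scalar functions $y_{ij}^Kr_K$. It is a polynomial in $K$. We claim that it is not identically zero.

By \eqref{eq:wr}, there is a $K_0$ with $r_{K_0}(t)=O(t^{2n})$. Put $\rho(t)=\sum_it^{k_1+\dots+k_{i-1}}e_i$. By \eqref{eq:y}, as $h\to0$,
\[
j!\,h^{-j}\,y_{ij}^{K_0}(ht)\,\rho(t)\longrightarrow t^{\,k_1+\dots+k_{i-1}+j},
\]
together with all derivatives at zero. The limits are the monomials $1,t,\dots,t^{d-1}$. We can therefore fix $h>0$ such that the functions $y_{ij}^{K_0}(t)\rho(t/h)$ have a Wronskian $\omega\ne0$ at zero. Again by \eqref{eq:wr}, there is a $K_1$ with $K_1\xi(t)=\rho(t/h)+O(t^{2n})$. For $K=K_0-\epsilon K_1$ we get
\[
r_K(t)=\epsilon\rho(t/h)+O(t^{2n}),\qquad \Delta(K)=\epsilon^d\big(\omega+O(\epsilon)\big).
\]
This proves the claim, so $\Delta(K)\ne0$ for almost every $K$.

For such a $K$, let $\lambda\in\Lc_K$. Write $\lambda(0)=\sum c_{ij}\eta_{ij}+\eta'$, where $\eta'$ annihilates $\Vc_{2n}(0)$. The contribution of $\eta'$ to $\lambda B_s$ is $O(t^{2n})$. Hence \eqref{eq:ann} gives $\sum c_{ij}y_{ij}^Kr_K=O(t^{2n})$. Since $\Delta(K)\ne0$, all the $c_{ij}$ vanish, and $\lambda(0)B_s(0)=0$. \QED

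\section*{Appendix D. Proofs of Theorem~\ref{th:conf} and Corollary~\ref{cor}}
The proof rests on the following statement, which is established in Appendix E. All intervals below are open and nonempty.

\begin{lemma}\label{lem:bil}
Let $d\ge3$ be odd, let $b:J\to\R^d$ be smooth on an interval $J$, and let $\Nc(t)$ be a smooth bundle of row vectors annihilating $b(t)$. Suppose that:
\begin{itemize}
\item[(1)] on every subinterval, the values of $b$ span $\R^d$ and the spaces $\Nc(t)$ span its dual;
\item[(2)] on some subinterval, $\Nc$ has a smooth section $c$ such that either $c\dot b\equiv1$, or else $c\dot b\equiv0$ and $c\ddot b\equiv1$.
\end{itemize}
Then every element of $SL_d(\R)$ is the transition matrix across $J$ of $\dot X=b(t)c(t)X$ for some smooth, compactly supported section $c$ of $\Nc$. \QEDopen
\end{lemma}

Put $\zeta=(0,\dot\q_*)$. By \eqref{eq:block},
\begin{equation}\label{eq:zeta}
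D_K\zeta=-\xi+(0,M^{-1}\mathbf a_K).
\end{equation}
For any configuration operator we have $p\zeta=0$. Hence $z=\gamma(t)\zeta$ solves \eqref{eq:tvl} if, and only if,
\begin{equation}\label{eq:gamma}
\dot\gamma M\dot\q_*+\gamma\,\mathbf a_K=0 .
\end{equation}

\emph{Necessity.} If (H1) fails, then all the maps $\Psi$ share an eigenvalue, by the proof of Lemma~\ref{lem:bound}. If (H2) fails, then \eqref{eq:gamma} is a scalar equation with a nonzero solution, and all the maps $\Psi$ share the eigenvector $\zeta(0)$.

\emph{Sufficiency.} Fix a configuration operator $P_0$ with Jacobian $p_0$, and an interval $J\subset(0,T)$. Let $k(t)$ be a smooth row vector, compactly supported in $J$, with $k\dot\q_*\equiv0$. Then
\[
P(\q)=P_0(\q)+k(P_0(\q))\big(\q-\q_*(P_0(\q))\big)
\]
is a configuration operator with $p=p_0+[k,0]$.

Write $B_sr_K=(0,w)=:\beta$. Let $\bar\Phi$ be the fundamental matrix of $\bar A=A_K+\beta p_0$ with $\bar\Phi(0)=\Id$, so that $\bar\Phi(t)\xi(0)=\xi(t)$. Let $b(t)\in\mathcal E$ be the class of $\bar\Phi(t)^{-1}\beta(t)$, and let
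\[
\Nc(t)=\{[k,0]\bar\Phi(t):\ k\dot\q_*(t)=0\}\subset\mathcal E^* .
\]
These functionals annihilate $b(t)$. By variation of constants in \eqref{eq:var}, $\Psi=\Psi_0X$. Here $\Psi_0$ corresponds to $P_0$, and $X$ is the transition matrix across $J$ of $\dot X=bcX$ with $c=[k,0]\bar\Phi$. Since $\dim\mathcal E=2n-1$ is odd, we only have to verify (1) and (2) of Lemma~\ref{lem:bil}.

Suppose $\eta\in\mathcal E^*$ annihilates $b$ on an interval. There $\lambda=\eta\bar\Phi^{-1}$ annihilates $\beta$ and $\xi$, and is consequently a $K$-adjoint solution. Its continuation as a $K$-adjoint solution is analytic, and so belongs to $\Lc_K$. By (H1), $\eta=0$.

Suppose next that the class of $v\in\R^{2n}$ is annihilated by $\Nc(t)$ on an interval. There the position part of $\delta\x=\bar\Phi v$ is parallel to $\dot\q_*$. So $\delta\x-\xi p_0\delta\x=\gamma\zeta$, with $\gamma$ satisfying \eqref{eq:gamma}. By (H2) and analyticity, $\mathbf a_K$ and $M\dot\q_*$ are independent on an open dense set. Hence $\gamma=0$, and the class of $v$ is zero. This proves (1).

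Finally, $c\,b^{(j)}=[k,0](\frac d{dt}-\bar A)^j\beta$, and \eqref{eq:block} gives
\[
c\dot b=-kw,\qquad c\ddot b=-k\big(2\dot w+M^{-1}(2C+F_K)w\big).
\]
If $w$ is not parallel to $\dot\q_*$ at some point of $J$, the first alternative in (2) holds near it. Otherwise $w=\alpha\dot\q_*$ on $J$, where $\alpha\not\equiv0$ by (1). Then $c\dot b\equiv0$ and $c\ddot b=-\alpha kM^{-1}\mathbf a_K$, so (H2) yields the second alternative.

Thus every $\Psi$ satisfying \eqref{eq:det} is attained. The spectral radius of such a map is at least $e^{-\sigma_K/(2n-1)}$, with equality for a multiple of the identity. This gives \eqref{eq:rate}. \QED

\emph{Proof of Corollary~\ref{cor}.} Since $\Lc_*=\{0\}$, Theorem~\ref{th:const} gives (H1) for almost every $K$. The gains violating (H2) form an affine subspace, possibly empty. Suppose it contained all gains. Then $\mathbf a_0$ and all columns of $B$ would be parallel to $M\dot\q_*$ at all times. By \eqref{eq:key} and \eqref{eq:zeta}, the bundle $\spn\{\xi,\zeta\}$ would contain the range of $B_s$ and be invariant under $D_0$. As $2n>2$, this contradicts $\Lc_*=\{0\}$. So (H2) holds almost everywhere. Lastly, $\sigma_K$ is affine in $K$ and increases strictly along $K_v=-aB\tp$ as $a$ grows. Hence \eqref{eq:rate} exceeds any given number on a nonempty open set of gains. \QED

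\section*{Appendix E. Proof of Lemma~\ref{lem:bil}}
The lemma is related to Brockett's problem of stabilizing a time-invariant plant by time-varying output feedback \cite{brockett99}. The Lie algebras of Step~1 were identified for time-invariant plants in \cite{brockett76}. Step~2 is Krener's argument \cite{krener}, and Step~3 is a time-varying form of Lie saturation \cite{jurdjevic}. A one-sided averaged effect like that in Step~4 is known for odd relative degree \cite{moreau}.

Shrink $J$ so that (2) holds throughout. For a subinterval $I$, let $\Rc(I)\subset SL_d(\R)$ be the set of transition matrices produced by sections compactly supported in $I$.

\emph{Step 1. For every $I$, the matrices $b(t)c$ with $t\in I$, $c\in\Nc(t)$, generate $\mathfrak{sl}_d(\R)$.}
Let $\Wc\neq\{0\}$ be a subspace of $\mathbb C^d$ invariant under these matrices. By (1), $\Nc(t)\Wc\neq\{0\}$ on some subinterval. There $b(t)\in\Wc$, so $\Wc=\mathbb C^d$. We now use the following classical result \cite{gqs}: an irreducible Lie subalgebra of $\mathfrak{gl}_d(\mathbb C)$ containing a matrix of rank one is $\mathfrak{sl}_d$ or a symplectic algebra, possibly extended by the scalars. Our generators are traceless and $d$ is odd, so the claim follows.

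\emph{Step 2. Every $\Rc(I)$ has nonempty interior.}
Among all finite-dimensional spaces of sections compactly supported in $I$, and all their points, choose one at which the map to the transition matrix has the largest rank. The image of a small neighbourhood of this point is a submanifold $\Sigma\subset\Rc(I)$. Let $I'\subset I$ lie after all the supports. Adjoining a section $c$ supported in $I'$ adds the vector $(\int bc\,dt)X$ to the range of the differential at $X\in\Sigma$. By maximality, this vector is tangent to $\Sigma$. Hence the vector fields $X\mapsto b(t)cX$, $t\in I'$, are tangent to $\Sigma$, and so are their brackets. By Step~1, $\Sigma$ is open in $SL_d(\R)$.

\emph{Step 3. Instantaneous transitions.}
Define
\[
\Gc_t:=\bigcap_{\epsilon>0}\overline{\Rc\big((t,t+\epsilon)\cap J\big)} .
\]
If $t\le t_1\le\dots\le t_j<t+\epsilon$ and $X_i\in\Gc_{t_i}$, then
\begin{equation}\label{eq:order}
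X_j\cdots X_1\in\overline{\Rc\big((t,t+\epsilon)\cap J\big)} .
\end{equation}
To see this, approximate $X_j$ first, then approximate $X_{j-1}$ by a section supported before the one just chosen, and so on. In particular, $\Gc_t$ is a closed semigroup containing $\Id$. Let $\mathfrak h_t$ be the Lie algebra of the closed group $\Gc_t\cap\Gc_t^{-1}$.

Call a smooth matrix function $H$ on $J$ \emph{admissible} if $H(t)\in\mathfrak h_t$ for all $t$. Call a smooth $\Gamma$ a \emph{gauge} if $\Gamma(t)\in\Gc_t\cap\Gc_t^{-1}$ for all $t$. Short pulses show that $bc$ is admissible for each smooth section $c$ of $\Nc$.

We shall repeatedly use the following rule. Let $\Gamma_\tau$ be gauges, let $H_\tau$ be admissible, and let $l\ge1$. Then
\begin{equation}\label{eq:rule}
\tau^{-l}\big(H_\tau-\Gamma_\tau^{-1}\dot\Gamma_\tau\big)\to Y\ \text{ locally uniformly as }\tau\to\infty
\quad\Longrightarrow\quad e^{aY(t)}\in\Gc_t\ \text{ for all }a\ge0 .
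\end{equation}
Indeed, for fixed $\tau$,
\[
e^{hH_\tau(s+h)}\,\Gamma_\tau(s+h)^{-1}\,\Gamma_\tau(s)=\Id+h\big(H_\tau-\Gamma_\tau^{-1}\dot\Gamma_\tau\big)(s)+O(h^2).
\]
Multiply these factors over a partition of $[t,t+a\tau^{-l}]$ and refine it. It follows that the transition matrix of $H_\tau-\Gamma_\tau^{-1}\dot\Gamma_\tau$ over this interval belongs to the set in \eqref{eq:order} once $a\tau^{-l}<\epsilon$. As $\tau\to\infty$, it tends to $e^{aY(t)}$.

A first consequence is that
\begin{equation}\label{eq:der}
\text{if $Z$ is admissible and has rank one, then $\dot Z$ is admissible.}
\end{equation}
Being traceless, $Z$ is locally of the form $vy$ with $yv=0$. Thus $Z^2=0$, and $Z\dot Z=(y\dot v)Z$ is admissible. For $\Gamma_\tau=\Id\mp\tau Z$ we have $-\Gamma_\tau^{-1}\dot\Gamma_\tau=\pm\tau\dot Z+\tau^2Z\dot Z$. So \eqref{eq:rule} applies with $H_\tau=-\tau^2Z\dot Z$ and $Y=\pm\dot Z$.

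\emph{Step 4. There is an admissible $Z=bc$ with $cb\equiv0$ and $c\dot b\equiv1$.}
Here $c$ need not be a section of $\Nc$. Only the second alternative in (2) requires proof. Let subscripts denote orders of derivatives, and put $Z_0=b_0c_0$. Then
\[
c_0b_0=c_0b_1=c_1b_0=0,\qquad c_0b_2=-c_1b_1=c_2b_0=1 .
\]
By \eqref{eq:der}, $Z_1=b_1c_0+b_0c_1$ is admissible. With $Z_2=b_2c_0+2b_1c_1+b_0c_2$, multiplication gives
\[
[Z_1,Z_2]=3Z_1-6b_0c_1+(c_1b_2-c_2b_1)Z_0,\qquad [Z_1,b_0c_1]=Z_0,\qquad [Z_1,Z_0]=0 .
\]
For $\Gamma_\tau=e^{-\tau Z_1}$ we thus have, up to admissible terms,
\[
-\Gamma_\tau^{-1}\dot\Gamma_\tau=\int_0^\tau e^{sZ_1}Z_2e^{-sZ_1}\,ds=\tau Z_2-3\tau^2b_0c_1 .
\]
Now rename $c:=-c_1$ and $Z:=bc$, so that $cb=0$, $c\dot b=1$ and $\dot cb=-1$. By \eqref{eq:rule}, $\Id+aZ(t)\in\Gc_t$ for $a\ge0$.

To obtain the other sign, we use two such pulses. For small $h>0$ take
\[
a=-\frac{2}{c(t+h)b(t)}=\frac2h+O(1).
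\]
Then, as $h\to0$,
\begin{align*}
\big(\Id+aZ(t+h)\big)\big(\Id+aZ(t)\big)
&=\Id+a\Big(b(t+h)\big(c(t+h)-c(t)\big)-\big(b(t+h)-b(t)\big)c(t)\Big)\\
&\longrightarrow S:=\Id+2(b\dot c-\dot bc).
\end{align*}
For any fixed $\vartheta\in\R$, the coefficient in the left factor may be replaced by $a+\vartheta$, which is positive for small $h$. By \eqref{eq:order}, this gives $(\Id+\vartheta Z)S\in\Gc_t$ for all $\vartheta$, and in particular $S\in\Gc_t$. Direct computation shows that $S^2=\Id-4(\dot c\dot b)Z$. Hence $\Gc_t$ contains
\[
(\Id+\vartheta Z)S^2=\Id+(\vartheta-4\dot c\dot b)Z
\]
for every $\vartheta\in\R$. So $Z$ is admissible.

\emph{Step 5. There is an admissible $Z^\sharp$ of rank one with $[[Z,Z^\sharp],Z]=2Z$.}
Put
\[
b^\sharp=\dot b+\tfrac12(\dot c\dot b)\,b,\qquad c^\sharp=-\dot c+\tfrac12(\dot c\dot b)\,c,\qquad Z^\sharp=b^\sharp c^\sharp .
\]
Then $cb^\sharp=c^\sharp b=1$ and $c^\sharp b^\sharp=0$, which yields the bracket relation. By \eqref{eq:der}, $\dot Z=b^\sharp c-bc^\sharp$ is admissible. The gauge
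\[
\Gamma_\tau=e^{-(\log\tau)\dot Z}=\Id+(\tau-1)\,bc^\sharp+(\tau^{-1}-1)\,b^\sharp c
\]
satisfies $-\Gamma_\tau^{-1}\dot\Gamma_\tau=-\tau^2Z^\sharp+O(\tau)$. By \eqref{eq:rule}, $\Id-Z^\sharp\in\Gc_t$, and therefore
\[
Q:=(\Id+Z)(\Id-Z^\sharp)(\Id+Z)\in\Gc_t .
\]
This matrix maps $b$ to $-b^\sharp$ and $b^\sharp$ to $b$, and it fixes $\ker c\cap\ker c^\sharp$ pointwise. Thus $Q^4=\Id$, so $Q$ is a gauge. It follows that $Z^\sharp=-QZQ^{-1}$ is admissible.

\emph{Step 6. Conclusion.}
Let $\mathfrak i_t\subset\mathfrak h_t$ be the span of the matrices $(\Gamma Z\Gamma^{-1})(t)$ over all gauges $\Gamma$. If $H$ is admissible, then $e^{aH}$ is a gauge for all real $a$, whence $[H(t),\mathfrak i_t]\subset\mathfrak i_t$.

Fix a gauge, and put $Y=\Gamma Z\Gamma^{-1}$ and $Y^\sharp=\Gamma Z^\sharp\Gamma^{-1}$. These functions are admissible, and by \eqref{eq:der} so are their derivatives. Differentiating the relation of Step~5 gives
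\[
2\dot Y=[[\dot Y,Y^\sharp],Y]+[[Y,\dot Y^\sharp],Y]+[[Y,Y^\sharp],\dot Y]\in\mathfrak i_t .
\]
Near a time at which $\dim\mathfrak i_t$ is largest, finitely many such $Y$ form a basis of $\mathfrak i_t$. Their derivatives lie in their span, so $\mathfrak i_t$ equals a fixed nonzero space $\mathfrak i$ on an interval. This space is invariant under brackets with all the generators in Step~1 for that interval. It is thus an ideal of the simple algebra $\mathfrak{sl}_d(\R)$, and so equals it. Consequently $\Gc_t=SL_d(\R)$ at these times.

Hence $\Rc(I)$ is dense for some $I\subset J$ which is followed by another interval $I'\subset J$. By Step~2, $\Rc(I')$ contains a nonempty open set $\Sigma$. For any $X\in SL_d(\R)$, the open set $\Sigma^{-1}X$ meets $\Rc(I)$. Therefore $X\in\Rc(I')\Rc(I)\subset\Rc(J)$. \QED

\end{document}
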